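\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\begin{document}
\title{A Short Proof of the Average Age Formula in an Idealized CSMA Environment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the formula of Maatouk, Assaad and Ephremides for the average age of $N$ mutually interfering links under idealized Carrier Sense Multiple Access (CSMA). The model is theirs: arrivals are Poisson, back-off and holding times are exponential with link-dependent rates, new packets preempt old ones, and a link with nothing new sends a fake update. We start from the known observation that the average age equals the mean wait until the monitor receives a packet that has not yet been generated. In this model, that wait has three parts. Two have immediate means, and the third is given by a single scalar equation. No stochastic hybrid system and no second moment is needed. We also shorten the proof that, when all holding rates are equal, every link should use the largest allowed back-off rate.
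\end{abstract}

\section{Introduction}
The Age of Information (\textbf{AoI}) \cite{kaul} measures how old a monitor's latest knowledge of a source is. Its average is commonly computed in one of two ways. The graphical method of \cite{kaul} sums the areas under the age curve, which brings in second moments of the times between updates. The Stochastic Hybrid Systems (\textbf{SHS}) method of \cite{shs} leads to a linear system with one unknown for each pair of a discrete state and an age variable.

Carrier Sense Multiple Access (\textbf{CSMA}) lets links share a channel without a central scheduler. In \cite{mae}, Maatouk, Assaad and Ephremides obtained the average age of an idealized CSMA network in closed form and used it to optimize the back-off rates. Their proof describes an SHS with $3N+1$ transitions, invokes the convergence theorem of \cite{shs}, and solves $2N+2$ coupled equations. Its intermediate expressions mix the arrival rates with the channel parameters, although the two separate in the final answer. Later work on age-dependent back-off \cite{ageaware} and on collisions \cite{wang} also relies on SHS, and we know of no simpler published derivation of the formula. The sampling theorem of Yates \cite{yates} offers a second route. It explains the separation and reduces the problem to $\E[Y^2]/(2\E[Y])$, where $Y$ is the time between two deliveries of a link. One must then still compute the second moment of a random sum of back-off and holding times.

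Our proof looks forward in time instead. It rests on the fact that the stationary age has the same law as the time $T$ until the first delivery of a packet generated after time $0$. This fact is not ours. The underlying equivalence of events appears in \cite[Lemma 2]{champati} for queues with periodic arrivals. The stationary identity is used for parallel servers in \cite[eq.~(12)]{parallel}, which is the closest earlier argument, and a forward representation is also used for G/G/1/C queues in \cite{recursive}. In a similar spirit, passage times replace SHS for gossip networks in \cite{fpp,moments}. We reprove the identity in a few lines.

Our contribution is the evaluation of $\E[T]$ for CSMA. The monitor waits for a packet to arrive, then for the ongoing transmission to end, and then, unless that transmission was its own, for its link to win the channel and transmit. Adding the three means gives the formula of \cite[Theorem 2]{mae}, for all $N$ and all positive rates. The only outside results we use are textbook facts on finite Markov chains.

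Section II recalls the model. Section III proves the formula and revisits its minimization for equal holding rates. Section IV gives a numerical example, and Section V concludes.

\section{System Model}
We work in the model of \cite{mae}. There are $N$ links, of which at most one transmits at a time. Sensing is instantaneous and no node is hidden, so there are no collisions. Link $k$ has three parameters $\lambda_k,R_k,H_k\in(0,\infty)$:
\begin{itemize}
\item Its packets arrive as a Poisson process of rate $\lambda_k$. Each is stamped with its arrival time and replaces the previous packet, even during a transmission.
\item Its back-off timer is exponential with rate $R_k$ and runs only while the channel is idle.
\item When the timer expires, it holds the channel for an exponential time of rate $H_k$. If it has no new packet, it sends a fake update carrying the previous stamp.
\end{itemize}
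All these clocks are independent.

Let $q(t)=k$ while link $k$ transmits, and $q(t)=0$ while the channel is idle. Fake updates keep every link in contention, and holding times are memoryless. Hence $q$ is a Markov chain, \emph{independent of the arrivals}, with transitions
\begin{equation}
0\xrightarrow{\;R_k\;}k,\qquad k\xrightarrow{\;H_k\;}0,\qquad k=1,\ldots,N.
\end{equation}
We call a jump $k\to0$ a \emph{delivery} of link $k$. It gives monitor $k$ the stamp of the latest packet of that link. If $U_k(t)$ is the stamp held by this monitor at time $t$, its age is $\Delta_k(t)=t-U_k(t)$. The quantities to be computed are
\begin{equation}
\overline{\Delta}_k=\lim_{\tau\to\infty}\frac1\tau\int_0^\tau\Delta_k(t)\,dt,
\qquad \overline{\Delta}=\sum_{k=1}^N\overline{\Delta}_k .
\label{eq:def}
\end{equation}
The initial channel state and the initial stamps, which lie in $(-\infty,0]$, are fixed but arbitrary.

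\section{Theoretical Analysis}
\subsection{Preliminaries on Markov chains}
A finite irreducible continuous-time chain has finite mean hitting times, and its law converges to its stationary distribution \cite[Ch.~3]{norris}. For $q$, the balance equations $\pi_0R_k=\pi_kH_k$ give this distribution as
\begin{equation}
\pi_0=\frac1C,\qquad \pi_k=\frac{R_k}{CH_k},\qquad C=1+\sum_{k=1}^N\frac{R_k}{H_k}.
\label{eq:pi}
\end{equation}
To pass from means to time averages, we use Birkhoff's ergodic theorem \cite[Ch.~10]{kallenberg} in the following special case.

\begin{theorem}\label{th:erg}
Let $X(t)$, $t\in\mathbb{R}$, be a stationary irreducible Markov chain with finitely many states. Let $Z(t)=F(X(t+\cdot))$, where $F\geq0$ is a measurable function of the path and $\E[Z(0)]<\infty$. Then $\frac1\tau\int_0^\tau Z(t)\,dt\to\E[Z(0)]$ almost surely.
\end{theorem}

This covers functions of $q$ and of the arrivals of a link. Indeed, it suffices to take $X=(q,b)$, where $b$ is a bit that flips at each of these arrivals.

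\subsection{Average age calculation}
Fix a link $i$. Throughout this subsection, arrivals and deliveries are those of link $i$. Let $A$ be the time of the first arrival after time $0$, and let $T$ be the time of the first delivery after $A$.

\begin{proposition}\label{prop:T}
If $q(0)$ has law $\pi$, then
\begin{equation}
\E[T]=\frac1{\lambda_i}+\sum_{k=1}^N\frac{\pi_k}{H_k}+(1-\pi_i)\frac{C}{R_i}.
\label{eq:T}
\end{equation}
\end{proposition}

\begin{IEEEproof}
Let $m<\infty$ be the mean time from an idle channel to the next delivery, and let $S=\sum_kR_k$. An idle period and the transmission that follows it have total mean length $\frac1S+\sum_k\frac{R_k}{S}\frac1{H_k}=\frac CS$. That transmission belongs to link $i$ with probability $R_i/S$. Otherwise the wait starts afresh. Thus
\begin{equation}
m=\frac CS+\Big(1-\frac{R_i}{S}\Big)m,\qquad\text{so}\qquad m=\frac{C}{R_i}.
\end{equation}
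We now split $T$ into three consecutive waits.
\begin{enumerate}
\item The wait $A$ for an arrival has mean $1/\lambda_i$. Since $A$ is independent of $q$, the chain $q(A+\cdot)$ again starts from the law $\pi$.
\item The wait for the transmission then in progress, if any, to end has mean $\sum_{k=1}^N\pi_k/H_k$.
\item If $q(A)=i$, we have now reached $T$. Otherwise, which has probability $1-\pi_i$, the channel is idle and the remaining wait has mean $m$.
\end{enumerate}
The sum of the three means is (\ref{eq:T}).
\end{IEEEproof}

\begin{theorem}[Maatouk, Assaad and Ephremides]\label{th:main}
In the model of Section II, from any initial state, the limits in (\ref{eq:def}) exist almost surely and equal
\begin{equation}
\overline{\Delta}_i=\frac1{\lambda_i}-\frac1{H_i}+\frac1C\sum_{k=1}^N\frac{R_k}{H_k^2}+\frac{C}{R_i},
\label{eq:link}
\end{equation}
\begin{equation}
\overline{\Delta}=\sum_{k=1}^N\Big(\frac1{\lambda_k}-\frac1{H_k}\Big)+\frac NC\sum_{k=1}^N\frac{R_k}{H_k^2}+C\sum_{k=1}^N\frac1{R_k}.
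\label{eq:total}
\end{equation}
\end{theorem}

\begin{IEEEproof}
First let the channel and the arrivals be stationary on the whole time axis. The stamp $U_i(t)$ is the time of the last arrival before the last delivery up to $t$. Hence, for $x>0$,
\begin{equation}
\Delta_i(t)<x\iff
\begin{array}{l}
(t-x,t]\text{ contains an arrival}\\
\text{followed by a delivery.}
\end{array}
\label{eq:window}
\end{equation}
Sliding this window to $(0,x]$ preserves the probability of the event and turns it into $\{T\leq x\}$. So $\Prob(\Delta_i(t)\geq x)=\Prob(T>x)$, and integrating over $x$ gives $\E[\Delta_i(t)]=\E[T]$. By Theorem~\ref{th:erg}, $\overline{\Delta}_i=\E[T]$ almost surely.

This almost sure statement survives conditioning on any value of $q(0)$, since each value has positive probability. The initial stamps affect the age only before the finite time $T$, so they do not change its time average either.

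Finally, $\pi_k/H_k=R_k/(CH_k^2)$ and $\pi_iC/R_i=1/H_i$, so (\ref{eq:T}) is (\ref{eq:link}). Summing over $i$ gives (\ref{eq:total}).
\end{IEEEproof}

\begin{remark}
The SHS method computes $\lim_{t\to\infty}\E[\Delta_i(t)]$. This limit also equals (\ref{eq:link}) from any initial state, and Theorem~\ref{th:erg} is not needed to see it. Write $\Prob_k$ for the law given $q(0)=k$. For $0<x\leq t$, the equivalence (\ref{eq:window}) still holds, so
\[
\Prob(\Delta_i(t)\geq x)=\sum_{k=0}^N\Prob(q(t-x)=k)\,\Prob_k(T>x).
\]
As $t\to\infty$, this tends to $\sum_k\pi_k\Prob_k(T>x)$. It is dominated by $\sum_k\Prob_k(T>x)$, which is integrable by Proposition~\ref{prop:T} because every $\pi_k$ is positive. Its integral over $0<x\leq t$ therefore tends to (\ref{eq:T}). The range $x>t$ contributes at most $a\,\Prob(T>t)\to0$ to $\E[\Delta_i(t)]$, where $a$ bounds the initial ages of the stamps.
\end{remark}

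\subsection{Average age minimization}
To limit collisions in practice, the authors of \cite{mae} minimize (\ref{eq:total}) over $0<R_k\leq R_{UB}$. The arrival rates enter only the first of our three waits and the back-off rates only the other two, which shows why the minimizer does not depend on the arrival rates. The next statement is \cite[Lemma 1]{mae}, proved there through the Karush--Kuhn--Tucker conditions and the sign of a cubic polynomial. It too has a direct proof.

\begin{lemma}
If $H_k=H$ for all $k$, then the unique minimizer of (\ref{eq:total}) over $(0,R_{UB}]^N$ is $R_1=\cdots=R_N=R_{UB}$.
\end{lemma}

\begin{IEEEproof}
Here $C=1+S/H$ with $S=\sum_kR_k$. By the Cauchy--Schwarz inequality, $\sum_k1/R_k\geq N^2/S$, with equality for equal rates. Therefore
\begin{align*}
\overline{\Delta}-\sum_{k=1}^N\frac1{\lambda_k}
&=\Big(1+\frac SH\Big)\sum_{k=1}^N\frac1{R_k}-\frac{N}{H+S}\\
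&\geq\frac{N^2}{H}+\frac{N^2}{S}-\frac{N}{H+S}.
\end{align*}
The derivative of this bound in $S$ is $N/(H+S)^2-N^2/S^2<0$. The bound is thus smallest only at $S=NR_{UB}$, where all rates equal $R_{UB}$ and equality holds.
\end{IEEEproof}

\section{Numerical Results}
As an illustration, we evaluate the three terms of (\ref{eq:T}) at the two-link operating point of \cite[Section IV]{mae}. In ms$^{-1}$, the rates are $\lambda_1=\lambda_2=1$, $(H_1,H_2)=(1,5)$ and $(R_1,R_2)=(5.16,14.8)$, so that $C=9.12$. The ages in Table~\ref{tab:waits} add up to $4.445$ ms, in line with the value $4.44$ reported there. The two links differ only in the third wait.

\begin{table}[!ht]
\centering
\caption{The three mean waits and the average age, in ms}
\label{tab:waits}
\begin{tabular}{|c|c|c|c|c|}
\hline
Link & Arrival & Ongoing transmission & Remainder & Age\\
\hline
1 & 1 & 0.631 & 0.767 & 2.398\\
2 & 1 & 0.631 & 0.416 & 2.047\\
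\hline
\end{tabular}
\end{table}

\section{Conclusion}
We have reproved the average age formula of \cite{mae} under its original assumptions. A known window identity turns the age into a forward waiting time, and in idealized CSMA the mean of that time is a sum of three explicit terms. One scalar equation takes the place of the $2N+2$ SHS equations, and each term of the formula acquires a direct meaning.

\end{document}
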